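# Multilevel block factorization beyond diagonal dominance: the cost of the pivot block

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two-level methods that use an interpolation converge fast when the fine grid block $A_{FF}$ is well conditioned and the associated C.B.S. constant is bounded away from 1. Multilevel block factorization (MBF) needs, in addition, an approximation $P_{FF}$ to $A_{FF}$ that is accurate on vectors of low energy. We ask what this costs for symmetric positive definite matrices of order $n$ that need not be diagonally dominant.

We assume that the two conditions hold on every level of a sparse Galerkin hierarchy whose levels shrink geometrically. We then construct $P_{FF}$ such that substituting it for $A_{FF}$ changes the quadratic form of the whole matrix by a relative amount at most $\varepsilon$. Once set up, its inverse is applied in $O(n\log(2/\varepsilon)+\Lambda)$ operations, where $\Lambda=\log(\det A_{FF}\det A_{CC}/\det A)$. If, moreover, diagonal entries decrease by at most a bounded factor from one level to the next, the term $\Lambda$ disappears and the set-up is linear. MBF is then of optimal order under the classical AMLI condition on the cycle index. Examples show that, under the two conditions alone, MBF may require an arbitrarily accurate inverse of $A_{FF}$, and that banded approximate inverses may fail even under the additional assumption.

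KEY WORDS: multilevel; block factorization; row-sum criterion; C.B.S. constant; preconditioning

## 1. INTRODUCTION

We consider a sparse symmetric positive definite (SPD) system $A\mathbf u=\mathbf b$ of order $n$, with unknowns partitioned into a fine set $F$ and a coarse set $C$:

$$A=\begin{pmatrix}A_{FF}&A_{FC}\\A_{CF}&A_{CC}\end{pmatrix}\tag{1}$$

Notay [1] compares five two-level schemes for such systems and finds that the same two conditions govern them. The block $A_{FF}$ should be well conditioned, and the C.B.S. constant $\hat\gamma$ associated with the interpolation should be bounded away from 1.

For four of these schemes, damped Jacobi relaxation is then all that is needed. The fifth, multilevel block factorization (MBF), never applies the interpolation. It replaces $A_{FF}$ by an approximation $P_{FF}$ and interpolates with $-P_{FF}^{-1}A_{FC}$. Its analysis in Reference [1] requires

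$$P_{FF}\le A_{FF},\qquad A_P:=\begin{pmatrix}P_{FF}&A_{FC}\\A_{CF}&A_{CC}\end{pmatrix}\ge0\tag{2}$$

in the positive semidefinite sense. For diagonally dominant $M$-matrices this is achieved with a row-sum criterion. For other matrices, Reference [1] recommends a similar criterion for all low energy modes, while noting that no theory supports it. This leads to our question: *if the two conditions make the other schemes efficient, what does it cost to make MBF efficient too?*

The constructions known to us are of two kinds. The first relies on diagonal dominance [1, 2], or on its block version, for which Kyng *et al.* [3] obtain $A_P$ spectrally close to $A$ with a few Jacobi steps. Requirements (2) also underlie reduction-based multigrid [4], and the difficulty of leaving the diagonally dominant setting is discussed in Reference [5].

The second kind exploits the fact that a well conditioned block can be inverted to high accuracy by inner iterations (e.g. References [6, 7]). Let $\gamma_1\ge\gamma_2\ge\cdots$ be the cosines of the principal angles, in the energy inner product, between the vectors supported on $F$ and those supported on $C$. By Reference [1, Theorem 4], a relative accuracy $(1-\gamma_1^2)^{1/2}$ is enough. The cost is $O(n+n\log(1-\gamma_1^2)^{-1})$, which is of order $n\log n$ for standard elliptic problems.

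We show that this maximum over the angles can be replaced by their mean. If the two conditions hold on all levels of a sparse, geometrically shrinking hierarchy, then (2) can be met with $P_{FF}^{-1}$ applied in $O(n+\Lambda)$ operations (Theorem 6), where

$$\Lambda=\sum_i\log\frac1{1-\gamma_i^2}=\log\frac{\det A_{FF}\,\det A_{CC}}{\det A}\tag{3}$$

No sign pattern, mesh or knowledge of the low energy modes is needed. Under an additional assumption on the diagonal entries, both the application and the set-up cost $O(n)$ (Theorem 5). In the other direction, a general bound of smaller order than $n+\Lambda$ would beat the Chebyshev cost for arbitrary well conditioned sparse systems (Theorem 7). This is a reduction; we prove no unconditional lower bound for arbitrary algorithms.

Several ingredients are borrowed. The error recursion is that of nested iteration [8]. Piecewise spaces with locally orthonormal bases are the tentative coarse spaces of smoothed aggregation [9]. Preserving piecewise smooth vectors is known to improve hierarchical matrix preconditioners [10, 11]. The weights used in Theorem 6 are ridge leverage scores, whose monotonicity is exploited in Reference [12].

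Section 2 gives the assumptions and the algorithm. Section 3 contains the analysis, and Section 4 some concluding remarks.

### 1.1. Notation

For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. We write $\|\mathbf v\|_X^2=\mathbf v^TX\mathbf v$ and use the same symbol for the induced matrix norm. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean, $\kappa$ is the ratio of the extreme eigenvalues, and $\operatorname{nnz}$ counts non-zero entries. We put

$$H=A_{FF},\qquad S_A=A_{CC}-A_{CF}H^{-1}A_{FC},\qquad S_A^{(F)}=H-A_{FC}A_{CC}^{-1}A_{CF}$$

The numbers $1-\gamma_i^2$, $1\le i\le|F|$, are the eigenvalues of $H^{-1}S_A^{(F)}$, which gives the second equality in (3). Operations are counted in exact arithmetic. Constants in $O(\cdot)$ depend only on the constants in those assumptions of Section 2.2 that are in force.

## 2. THE SCHEME AND THE ASSUMPTIONS

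### 2.1. Multilevel block factorization (MBF)

Given SPD matrices $P_{FF}$ and $S$, the preconditioner is

$$B=\begin{pmatrix}I&\\A_{CF}P_{FF}^{-1}&I\end{pmatrix}\begin{pmatrix}P_{FF}&\\&S\end{pmatrix}\begin{pmatrix}I&P_{FF}^{-1}A_{FC}\\&I\end{pmatrix}\tag{4}$$

An interpolation $J$ defines the prolongation $p=\binom JI$ and the Galerkin matrix $\hat A_C=p^TAp$. Its C.B.S. constant $\hat\gamma$ is the cosine of the smallest angle, in the energy inner product, between the range of $p$ and the vectors supported on $F$. We use the following standard facts [1, Section 3.1]:

$$(1-\hat\gamma^2)\hat A_C\le S_A\le\hat A_C\tag{5}$$

$$\|\mathbf z\|_A^2\ge(1-\hat\gamma)\left(\|\mathbf z_F-J\mathbf z_C\|_H^2+\|\mathbf z_C\|_{\hat A_C}^2\right)\quad\text{for all }\mathbf z\tag{6}$$

We aim at a strengthened form of (2).

*Definition 1*

Let $0<\varepsilon<1$. An SPD matrix $P_{FF}$ is an *$\varepsilon$-substitute* for $A_{FF}$ if $(1-\varepsilon)A\le A_P\le A$, that is, if

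$$0\le\mathbf z_F^T(H-P_{FF})\mathbf z_F\le\varepsilon\|\mathbf z\|_A^2\quad\text{for all }\mathbf z$$

### 2.2. Sparse hierarchies

Let $A_0=A$ and $L\ge1$. For $0\le l<L$, the $n_l$ unknowns of level $l$ are partitioned into $F_l$ and $C_l$, with $F_0=F$, and $C_l$ is the set of unknowns of level $l+1$. We set

$$p_l=\binom{J_l}{I},\qquad A_{l+1}=p_l^TA_lp_l,\qquad D_l=\operatorname{diag}(A_l),\qquad\Pi_l=p_0\cdots p_{l-1}\quad(\Pi_0=I)$$

Sparsity is measured without counting on cancellations. Each level carries a symmetric and reflexive neighbour relation $\sim$ with three properties:

- On level 0, $A_{ii'}\ne0$ implies $i\sim i'$.
- If $i\sim i'$ on level $l$, $(p_l)_{ij}\ne0$ and $(p_l)_{i'j'}\ne0$, then $j\sim j'$ on level $l+1$.
- On level $L$, any two unknowns are neighbours.

The assumptions are as follows, with constants $\Delta\ge1$, $0<\alpha\le1$ and $\rho,\hat\gamma<1$.

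**(A1)** Every unknown has at most $\Delta$ neighbours on its level, every column of every $p_l$ has at most $\Delta$ non-zero entries, and $n_k\le\Delta\rho^{k-l}n_l$ for $k\ge l$.

**(A2)** For $l<L$, one has $(A_l)_{FF}\ge\alpha(D_l)_{FF}$, and the C.B.S. constant associated with $A_l$ and $J_l$ is at most $\hat\gamma$.

Assumption (A2) expresses the two conditions of Reference [1]. Some results also use a constant $0<\omega\le1$ such that

**(A3)** $(A_{l+1})_{jj}\ge\omega(A_l)_{jj}$ for all $l<L$ and $j\in C_l$.

By (A1), $A_l\le\Delta D_l$ and $n_L\le\Delta$. Rescaling each unknown by the same factor on all levels changes neither the assumptions nor $\Lambda$. In the constructions we therefore take $D_0=I$, so that

$$\alpha I\le H\le\Delta I\tag{7}$$

### 2.3. A cycle for the pivot block

Although $H$ is well conditioned, we treat it with a multilevel cycle. Let

$$\mathbb R^F=U_0\supseteq U_1\supseteq\cdots\supseteq U_T$$

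be subspaces, to be chosen later. Let the columns of $V_t$ be an orthonormal basis of $U_t$, with $V_0=I$. Define $G_t$ by $V_{t+1}=V_tG_t$, and put $H_t=V_t^THV_t$. Every $H_t$ inherits the bounds (7). Only $G_t$ and $H_t$ are stored.

**Algorithm 1** (*Coarse-to-fine sweep*)

$R_T=H_T^{-1}$ and, for $t<T$, $\mathbf x=R_t\mathbf f$ is computed as

1. $\mathbf x=G_tR_{t+1}G_t^T\mathbf f$
2. Repeat $m_t$ times: $\mathbf x\leftarrow\mathbf x+\Delta^{-1}(\mathbf f-H_t\mathbf x)$

The transpose $R_t^T$ has the same order of cost. One relaxes first, starting from zero, and then corrects with $G_tR_{t+1}^TG_t^T$ applied to the residual.

**Algorithm 2** (*Approximate inverse of the pivot block*)

$\mathbf y=P_{FF}^{-1}\mathbf f$ is computed as

1. $\mathbf y=R_0\mathbf f$
2. $\mathbf y\leftarrow\mathbf y+\alpha^{-1}(\mathbf f-H\mathbf y)$
3. $\mathbf y\leftarrow\mathbf y+R_0^T(\mathbf f-H\mathbf y)$

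The two sweeps come in the order opposite to that of a symmetric V cycle. In this way the modes of lowest energy are resolved before any fine relaxation perturbs them.

## 3. THEORETICAL ANALYSIS

### 3.1. What MBF requires of the pivot block

*Lemma 1*

Let $P_{FF}$ be an $\varepsilon$-substitute for $A_{FF}$, and let $\hat A_C\le S\le k\hat A_C$. Then

$$(1-\varepsilon)A\le B\le\frac{k}{(1-\varepsilon)(1-\hat\gamma^2)}A$$

In particular, $S=\hat A_C$ gives

$$\kappa(B^{-1}A)\le\frac1{(1-\varepsilon)^2(1-\hat\gamma^2)}\tag{8}$$

*Proof*

The matrix $A_P$ is given by (4) with $S$ replaced by $S_P=A_{CC}-A_{CF}P_{FF}^{-1}A_{FC}$. Schur complements are monotone, hence $(1-\varepsilon)S_A\le S_P\le S_A$. With (5), this yields $S_P\le S\le cS_P$, where $c=k(1-\varepsilon)^{-1}(1-\hat\gamma^2)^{-1}\ge1$. Thus $A_P\le B\le cA_P$. □

As $\varepsilon\to0$, bound (8) tends to the value for exact inversion of $A_{FF}$. We next give a necessary condition. Its first inequality is essentially the lower bound in Reference [1, Theorem 9].

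*Theorem 2*

Let $P_{FF}$ and $S$ be any SPD matrices. Put $\kappa=\kappa(B^{-1}A)$, $E=I-P_{FF}^{-1}H$, $W=-H^{-1}A_{FC}$ and $\delta^2=\kappa-1+\|E\|_H^2$. Then, for all $\mathbf y$ and $\mathbf z$,

$$\|EW\mathbf y\|_H^2\le(\kappa-1)\|\mathbf y\|_{S_A}^2\tag{9}$$

$$\|E\mathbf z_F\|_H\le\delta\|\mathbf z\|_A\tag{10}$$

Moreover, the eigenvalues $e_i$ of $E$, ordered by increasing modulus, satisfy $e_i^2\le\delta^2(1-\gamma_i^2)$.

*Proof*

For every $\mathbf z$,

$$\|\mathbf z\|_A^2=\|\mathbf z_F-W\mathbf z_C\|_H^2+\|\mathbf z_C\|_{S_A}^2\tag{11}$$

Among the vectors with $C$ part $\mathbf y$, let $\mathbf v$ minimize the $A$-norm and $\bar{\mathbf v}$ the $B$-norm. Their $F$ parts are $W\mathbf y$ and $(I-E)W\mathbf y$, respectively. Hence

$$\|EW\mathbf y\|_H^2+\|\mathbf y\|_{S_A}^2=\|\bar{\mathbf v}\|_A^2\le\lambda_{\max}(B^{-1}A)\|\mathbf v\|_B^2\le\kappa\|\mathbf v\|_A^2=\kappa\|\mathbf y\|_{S_A}^2$$

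which is (9). Writing $E\mathbf z_F=E(\mathbf z_F-W\mathbf z_C)+EW\mathbf z_C$, we obtain (10) from (9), (11) and the Cauchy–Schwarz inequality. Minimizing (10) over $\mathbf z_C$ gives $E^THE\le\delta^2S_A^{(F)}$. Since $E$ is self-adjoint in the $H$ inner product, the last claim follows from the Courant–Fischer theorem. □

Inequality (10) is the general form of the row-sum criterion: the lower the energy of a mode, the more accurately $P_{FF}$ must treat it. For bounded $\delta$, the number of correct digits required of $P_{FF}^{-1}$, summed over all modes, is thus proportional to $\Lambda$, up to a term $O(n)$. Theorem 6 supplies them at a bounded cost per digit.

### 3.2. Analysis of the cycle

*Lemma 3*

Assume (7) and that, for some $\Gamma\ge1$,

$$\operatorname{dist}(\mathbf z_F,U_t)\le\Gamma^t\|\mathbf z\|_A\quad\text{for all }\mathbf z\text{ and }1\le t\le T\tag{12}$$

Put $q=1-\alpha/\Delta$. Let $m,m'$ be the smallest positive integers such that $q^m\le1/(2\Gamma)$ and $q^{2m'}\le\varepsilon\alpha/\Delta^2$. Take $m_0=m+m'$, and $m_t=m$ for $t\ge1$. Then Algorithm 2 defines an $\varepsilon$-substitute for $A_{FF}$. Up to a factor depending only on $\alpha,\Delta,\Gamma$, its cost is at most

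$$\operatorname{nnz}(H)\log\frac2\varepsilon+\sum_{t<T}\big(\operatorname{nnz}(H_t)+\operatorname{nnz}(G_t)\big)+(\dim U_T)^2\tag{13}$$

*Proof*

Fix $\mathbf z$ and let $\mathbf f_t=V_t^TH\mathbf z_F$, so that $\mathbf f_{t+1}=G_t^T\mathbf f_t$. The vector $\mathbf u_t=V_tH_t^{-1}\mathbf f_t$ is the $H$-orthogonal projection of $\mathbf z_F$ onto $U_t$. By nestedness, (7) and (12),

$$\|\mathbf u_t-\mathbf u_{t+1}\|_H\le\|\mathbf z_F-\mathbf u_{t+1}\|_H\le\sqrt\Delta\,\Gamma^{t+1}\|\mathbf z\|_A$$

Each relaxation step reduces the $H_t$-norm of the error by at least the factor $q$. Hence $a_t=\|V_tR_t\mathbf f_t-\mathbf u_t\|_H$ satisfies

$$a_T=0,\qquad a_t\le q^{m_t}\left(a_{t+1}+\sqrt\Delta\,\Gamma^{t+1}\|\mathbf z\|_A\right)$$

With $E_0=I-R_0H$, it follows that

$$\|E_0\mathbf z_F\|_H=a_0\le q^{m'}\sqrt\Delta\sum_{t\ge1}(q^m\Gamma)^t\,\|\mathbf z\|_A\le q^{m'}\sqrt\Delta\,\|\mathbf z\|_A\tag{14}$$

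Let $K$ be the matrix applied by Algorithm 2. One has $I-KH=(I-R_0^TH)(I-\alpha^{-1}H)E_0$, and therefore

$$HKH-H=E_0^T(\alpha^{-1}H^2-H)E_0$$

By (7), $0\le\alpha^{-1}H^2-H\le(\Delta/\alpha)H$. Thus $K$ is symmetric and $K\ge H^{-1}$, so that $P_{FF}=K^{-1}$ is SPD and $P_{FF}\le H$. Further,

$$(HKH-H)-(H-P_{FF})=(H-P_{FF})K(H-P_{FF})\ge0$$

Together with (14), this gives

$$\mathbf z_F^T(H-P_{FF})\mathbf z_F\le\frac\Delta\alpha\|E_0\mathbf z_F\|_H^2\le\varepsilon\|\mathbf z\|_A^2$$

The count (13) is read from the algorithms. □

It remains to find spaces that satisfy (12) and keep (13) small. The $F$ parts of the coarse spaces of the hierarchy are natural candidates, but our assumptions do not provide them with well conditioned local bases. We therefore cut them into pieces.

### 3.3. Clusters

A *node* is a pair $(l,i)$, where $i$ is an unknown of level $l$. Its *successors* are the nodes $(l+1,j)$ with $(p_l)_{ij}\ne0$. A *chain* is a sequence of nodes, each a successor of the previous one.

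If a node has successors, we choose as its *parent* one from which a longest chain starts. This defines a forest in which every node has at most $\Delta$ children. We count a node among its own ancestors and descendants. The *cluster* $\mathcal K(v)$ of a node $v$ is the set of those $i\in F$ for which $(0,i)$ is a descendant of $v$.

*Lemma 4*

(1) If $i\in F$ and $(\Pi_l)_{ij'}\ne0$, then $i\in\mathcal K(l,j)$ for some $j\sim j'$. In particular, the rows of $\Pi_l$ indexed by one cluster of level $l$ form a matrix of rank at most $\Delta$.

(2) If $i\in\mathcal K(l,j)$, $i'\in\mathcal K(l,j')$ and $H_{ii'}\ne0$, then $j\sim j'$.

*Proof*

By the second property of $\sim$, two chains that start from equal or neighbouring unknowns of level 0 pass through neighbouring unknowns on every level that both reach. This proves (2).

By induction, following the parents from any node gives a longest chain from that node. If $(\Pi_l)_{ij'}\ne0$, some chain leads from $(0,i)$ to $(l,j')$. Hence $(0,i)$ has an ancestor $(l,j)$, and $j\sim j'$ by the first observation. □

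We also need the generalized hierarchical basis. Given $\mathbf z$, let $\mathbf z^l$ be its restriction to the unknowns of level $l$, and let $\mathbf w^l=\mathbf z^l_F-J_l\mathbf z^l_C$. Then, for $k\le L$,

$$\mathbf z=\sum_{l<k}\Pi_l\binom{\mathbf w^l}{0}+\Pi_k\mathbf z^k\tag{15}$$

Repeated use of (6) and (A2) gives

$$\sum_{l<L}\alpha(1-\hat\gamma)^{l+1}\|\mathbf w^l\|_{(D_l)_{FF}}^2+(1-\hat\gamma)^L\|\mathbf z^L\|_{A_L}^2\le\|\mathbf z\|_A^2\tag{16}$$

### 3.4. Analysis under assumption (A3)

*Theorem 5*

Assume (A1)–(A3), and let $0<\varepsilon<1$. There is an $\varepsilon$-substitute for $A_{FF}$ whose inverse is applied in $O(n\log(2/\varepsilon))$ operations. The matrices used by the algorithm are computed from the hierarchy in $O(n)$ operations.

*Proof*

Take $T=L$. For each cluster of level $l$, consider the restrictions to this cluster of the vectors in the range of $\Pi_l$, extended by zero. Let $U_l$ be the direct sum of these local spaces. Then $U_0=\mathbb R^F$. The spaces are nested, because a cluster of level $l+1$ is the union of the clusters of its children and $\Pi_{l+1}=\Pi_lp_l$. By Lemma 4, the local spaces have dimension at most $\Delta$, and $U_l$ contains the $F$ part of every vector in the range of $\Pi_l$.

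To check (12), apply (6) on level $l$ to a vector with $F$ part zero and $C$ part $\mathbf y$. This gives

$$\alpha(1-\hat\gamma)\|J_l\mathbf y\|_{(D_l)_{FF}}^2\le\Delta\|\mathbf y\|_{(D_l)_{CC}}^2$$

With (A3), we obtain $p_l^TD_lp_l\le cD_{l+1}$, where $c=\omega^{-1}\big(1+\Delta/(\alpha(1-\hat\gamma))\big)$. Hence $\Pi_l^T\Pi_l\le c^lD_l$. By (15) and (16),

$$\operatorname{dist}(\mathbf z_F,U_k)\le\|\mathbf z-\Pi_k\mathbf z^k\|\le\sum_{l<k}\left(\frac{c^l}{\alpha(1-\hat\gamma)^{l+1}}\right)^{1/2}\|\mathbf z\|_A$$

Thus (12) holds with $\Gamma=2\big(c/(\alpha(1-\hat\gamma))\big)^{1/2}$.

Choose the orthonormal bases cluster by cluster. Then $G_l$ has at most $n_l$ non-zero blocks and, by Lemma 4, $H_l$ has at most $\Delta n_l$. All blocks have at most $\Delta$ rows and columns, and $\dim U_L\le\Delta^2$. Since $\sum_ln_l=O(n)$, Lemma 3 gives the cost of an application.

For the set-up, store with each cluster of level $l$ the matrix $Y$ that expresses the corresponding rows of $\Pi_l$ in the local basis. It has at most $\Delta$ non-zero columns. At a parent, stack the matrices $Yp_l$ of the children and orthonormalize the columns. The orthonormal factor gives the blocks of $G_l$, and the other factor is the new $Y$. A row of $p_l$ has at most $\Delta$ non-zero entries, since their column indices are mutual neighbours. Each node therefore costs $O(1)$ operations. Finally, $H_{l+1}=G_l^TH_lG_l$ costs $O(n_l)$. □

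### 3.5. Analysis of the general case

Without (A3), modes of very low energy may appear on any level, and only in some parts of the graph. The stages of the cycle must then follow the energy instead of the levels, and each stage mixes clusters of different levels.

*Theorem 6*

Assume (A1) and (A2), and let $0<\varepsilon<1$. There is an $\varepsilon$-substitute for $A_{FF}$ whose inverse, once set up, is applied in

$$O\left(n\log\frac2\varepsilon+\Lambda\right)$$

operations. In particular, it satisfies (2), and MBF with $S=A_1$ satisfies (8).

*Proof*

*Step 1: a matrix with local columns and a controlled determinant.* Write (15), for $k=L$, as $\mathbf z=\Psi\mathbf w$ with $\mathbf w=(\mathbf w^0,\dots,\mathbf w^{L-1},\mathbf z^L)$. Let $\Omega$ be the block-diagonal matrix with blocks $\alpha(1-\hat\gamma)^{l+1}(D_l)_{FF}$, $l<L$, and $(1-\hat\gamma)^LA_L$. Then (16) reads $\Omega\le\Psi^TA\Psi$, or equivalently

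$$\Sigma:=\Psi\Omega^{-1}\Psi^T\ge A^{-1}$$

The diagonal blocks of $\Psi^TA\Psi$ are the $(A_l)_{FF}$ and $A_L$. The inequalities of Fischer and Hadamard, with (A1), give

$$\log\det(\Sigma A)=\log\frac{\det(\Psi^TA\Psi)}{\det\Omega}\le\sum_{l\le L}n_l\left(\log\frac1\alpha+(l+1)\log\frac1{1-\hat\gamma}\right)=O(n)$$

By monotonicity of Schur complements, $\det\Sigma/\det\Sigma_{FF}\ge\det A^{-1}/\det(A^{-1})_{FF}$. Since $(A^{-1})_{FF}=(S_A^{(F)})^{-1}$, we get

$$\log\det\Sigma_{FF}\le\log\det(\Sigma A)+\Lambda-\log\det H\le\Lambda+O(n)$$

Let $\Phi$ consist of the $F$ rows of $\Psi\Omega^{-1/2}$. Then $\Phi\Phi^T=\Sigma_{FF}\ge H^{-1}\ge\Delta^{-1}I$, so that $I+\Phi\Phi^T\le(1+\Delta)\Sigma_{FF}$ and

$$\log\det(I+\Phi\Phi^T)\le\Lambda+O(n)\tag{17}$$

Moreover, for every $\mathbf z$, the vector $\boldsymbol\xi=\Omega^{1/2}\mathbf w$ satisfies

$$\mathbf z_F=\Phi\boldsymbol\xi,\qquad\|\boldsymbol\xi\|\le\|\mathbf z\|_A\tag{18}$$

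The columns of $\Phi$ are labelled by the nodes $(l,j)$ with $j\in F_l$ or $l=L$. For a node $v=(l,j)$, let $\mathcal C(v)$ be the set of columns with a label $(l,j')$ such that $j'\sim j$. Each of these sets has at most $\Delta$ elements, and each column belongs to at most $\Delta$ of them.

A column $c$ of level $l<L$ is a multiple of the $F$ part of the corresponding column of $\Pi_l$. On level $L$ it is a combination of such parts, but there all unknowns are neighbours. In both cases Lemma 4 shows that

$$\Phi_{ic}\ne0\ \Longrightarrow\ (0,i)\text{ has an ancestor }v\text{ on the level of }c\text{, and }c\in\mathcal C(v)\tag{19}$$

*Step 2: weights.* For $t\ge1$, define

$$s_t(c)=\big[I-(I+2^{-t}\Phi^T\Phi)^{-1}\big]_{cc},\qquad\mu_t(v)=\sum_{c\in\mathcal C(v)}s_t(c),\qquad M_t=\sum_v\mu_t(v)$$

Then $0\le\mu_t(v)\le\Delta$, and $\mu_t(v)$ is non-increasing in $t$. For $x\ge0$,

$$\sum_{t\ge1}\frac x{2^t+x}\le\int_0^\infty\frac{x\,dt}{2^t+x}=\log_2(1+x)$$

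Applying this to the eigenvalues of $\Phi^T\Phi$ and using (17), we obtain

$$\sum_{t\ge1}M_t\le\Delta\log_2\det(I+\Phi\Phi^T)=O(n+\Lambda)\tag{20}$$

Let $T$ be the first $t\ge1$ with $M_t<\frac12$.

*Step 3: nested partitions.* We construct partitions $\mathcal X_T,\dots,\mathcal X_1$ of the forest into connected pieces, each refining the previous one. The weight $\mu_t(X)$ of a piece $X$ is the sum of the weights of its nodes. The pieces of $\mathcal X_T$ are the trees of the forest.

To obtain $\mathcal X_t$, start from $\mathcal X_{t+1}$. While some piece has $\mu_t(X)>2\Delta+1$, choose in it a node of lowest level whose descendants within $X$ have total weight at least 1, and make these descendants a new piece. The node has weight at most $\Delta$ and at most $\Delta$ children, so the new piece has weight at most $2\Delta$. What remains of $X$ is connected and has weight greater than 1.

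Weights can only grow when $t$ decreases. Hence every $X\in\mathcal X_t$ satisfies

$$\mu_t(X)\le2\Delta+1,\quad\text{and }\mu_t(X)\ge1\text{ unless }X\text{ is a whole tree}\tag{21}$$

We let $\mathcal X_0$ be the partition into single nodes. For each $t$, the sets $F_X=\{i\in F:(0,i)\in X\}$, $X\in\mathcal X_t$, are disjoint and cover $F$.

*Step 4: local spaces.* Let $t\ge1$, and let $X\in\mathcal X_t$ have top node $v$, on level $l$. Let $\mathcal Y_X$ be the span of the restrictions to $F_X$ of the columns of $\Phi$ of level greater than $l$. These columns come from the range of $\Pi_l$, and $F_X\subseteq\mathcal K(v)$. Hence $\dim\mathcal Y_X\le\Delta$ by Lemma 4. If $X$ is a whole tree, then $\mathcal Y_X=\{0\}$ by (19).

Form $\Phi_X$ by restricting all columns of $\Phi$ to $F_X$ and projecting them onto the orthogonal complement of $\mathcal Y_X$. The columns of level greater than $l$ then vanish. For $i\in F_X$, all ancestors of $(0,i)$ up to level $l$ lie in $X$. By (19), the non-zero columns of $\Phi_X$ therefore belong to

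$$\mathcal C_X=\bigcup_{v'\in X}\mathcal C(v')$$

Since $\Phi_X^T\Phi_X\le\Phi^T\Phi$, the diagonal entries of $I-(I+2^{-t}\Phi_X^T\Phi_X)^{-1}$ are at most $s_t(c)$. They vanish outside $\mathcal C_X$, so the trace of this matrix is at most $\mu_t(X)$. A singular value of $\Phi_X$ larger than $2^{t/2}$ contributes more than $\frac12$ to the trace. There are thus at most $2\mu_t(X)$ such singular values.

Let $\tilde U_X$ be spanned by $\mathcal Y_X$ and the corresponding left singular vectors, and call $X$ *active* if $\tilde U_X\ne\{0\}$. By (21), $\dim\tilde U_X\le5\Delta+2$, and an active piece has weight at least $\frac12$. Hence $\mathcal X_t$ has at most $2M_t$ active pieces.

Put $\tilde U_t=\bigoplus_{X\in\mathcal X_t}\tilde U_X$. Each column lies in at most $\Delta$ of the sets $\mathcal C_X$, so (18) gives

$$\operatorname{dist}(\mathbf z_F,\tilde U_t)^2\le2^t\sum_{X\in\mathcal X_t}\sum_{c\in\mathcal C_X}\xi_c^2\le\Delta2^t\|\mathbf z\|_A^2\tag{22}$$

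*Step 5: nested spaces.* Let $U_0=\mathbb R^F$, and let $U_t$ be the image of $\tilde U_t$ under the orthogonal projector onto $U_{t-1}$. Since $\mathcal X_{t-1}$ refines $\mathcal X_t$, induction shows that $U_t$ is a direct sum of spaces of dimension at most $5\Delta+2$, supported on the sets $F_X$ of the active pieces of $\mathcal X_t$. In particular, $U_T=\{0\}$. By Pythagoras' theorem,

$$\operatorname{dist}(\mathbf z_F,U_t)^2\le\operatorname{dist}(\mathbf z_F,U_{t-1})^2+\operatorname{dist}(\mathbf z_F,\tilde U_t)^2$$

Summing (22) gives $\operatorname{dist}(\mathbf z_F,U_t)^2\le\Delta2^{t+1}\|\mathbf z\|_A^2$. Thus (12) holds with $\Gamma=2\sqrt\Delta$.

*Step 6: sparsity.* Choose the orthonormal bases piece by piece. Every piece of $\mathcal X_t$ lies in a single piece of $\mathcal X_{t+1}$. Hence $\operatorname{nnz}(G_0)=O(n)$, and $\operatorname{nnz}(G_t)=O(M_t)$ for $t\ge1$.

Suppose that the block of $H_t$ associated with two active pieces $X,X'$ is non-zero. Then $H_{ii'}\ne0$ for some $i\in F_X$ and $i'\in F_{X'}$. Let $(l,j)$ be the top node of $X$; by symmetry we may assume that the top node of $X'$ has level at least $l$. Then $(0,i')$ has an ancestor $(l,j')$ in $X'$, and $j'\sim j$ by Lemma 4. This leaves at most $\Delta$ possibilities for $X'$ once $X$ is given. Therefore $H_t$ has at most $4\Delta M_t$ non-zero blocks for $t\ge1$.

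The theorem now follows from Lemma 3 and (20), and its last sentence from Lemma 1. □

This construction uses singular value decompositions and the diagonals of matrix inverses. We do not claim that its set-up is as cheap as its application.

### 3.6. Lower bounds

We first show that (A1) and (A2) alone allow arbitrarily severe demands on $P_{FF}$.

*Theorem 7*

Let $H$ be any SPD matrix of order $m$ with at most $d$ non-zero entries per row and with $H\ge\alpha\operatorname{diag}(H)$. For $\theta>0$, let

$$A=\begin{pmatrix}H&-H\\-H&(1+\theta)H\end{pmatrix}$$

Then $A$ has a hierarchy satisfying (A1) and (A2), with constants depending only on $d$ and $\alpha$. One has $\Lambda=m\log(1+1/\theta)$ and, for all SPD matrices $P_{FF}$ and $S$,

$$\|I-P_{FF}^{-1}H\|_H^2\le\theta\,\big(\kappa(B^{-1}A)-1\big)\tag{23}$$

*Proof*

Here $W=I$ and $S_A=\theta H$, so (23) is (9). The value of $\Lambda$ follows from (3).

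Take $J_0=I$. The C.B.S. constant on level 0 is then zero, and $A_1=\theta H$. On the following levels, keep $\lfloor n_l/2\rfloor$ unknowns and take $J_l=0$, until one unknown remains. These $A_l$ are principal submatrices of $\theta H$, so $\alpha D_l\le A_l\le dD_l$. Their C.B.S. constants are therefore at most $(1-\alpha/d)^{1/2}$. Assumption (A1) holds with $\Delta=2d$ and $\rho=\frac12$. □

On this family, the other four schemes of Reference [1], with damped Jacobi relaxation, have condition numbers bounded independently of $\theta$. MBF can match this only if $P_{FF}^{-1}$ inverts $H$ to accuracy $O(\sqrt\theta)$, whatever $S$ is. Chebyshev iteration does so in $O(m\log(1/\theta))$ operations for small $\theta$, which is the cost in Theorem 6. A general improvement of the order of that theorem would thus improve on this cost for every well conditioned sparse matrix, set-up being free.

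One may still hope that, under (A3), the cycle could be replaced by a local approximate inverse. The next theorem excludes this.

*Theorem 8*

For every $M=2^k$, $k\ge1$, there is an SPD matrix of order $4M+2$, with $A_{FF}$ tridiagonal, that has a hierarchy satisfying (A1)–(A3) with absolute constants and the following property. If $1\le r\le M/2$ and $(P_{FF}^{-1})_{ij}=0$ whenever $|i-j|\ge r$, then, for every SPD matrix $S$,

$$\kappa(B^{-1}A)\ge1+M4^{-r}$$

*Proof*

Index both $F$ and $C$ by $-M,\dots,M$. Let $H=\operatorname{tridiag}(-2,5,-2)$, so that $H\ge I$, and let

$$A=\begin{pmatrix}H&-H\\-H&H+Z\end{pmatrix},\qquad\mathbf y^TZ\mathbf y=\sum_{i=-M}^{-1}\left(y_i-\tfrac12y_{i+1}\right)^2+\sum_{i=0}^{M-1}(y_i-y_{i+1})^2+y_M^2$$

Take $J_0=I$, which gives $A_1=S_A=Z$. On the following levels, eliminate every second unknown exactly, until only $-M,0,M$ remain. All C.B.S. constants vanish, and the fine grid blocks after the first are diagonal. Thus (A1) and (A2) hold.

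When the remaining unknowns have spacing $h$, the terms of the two sums become $c_h(y_i-2^{-h}y_{i+h})^2$ and $h^{-1}(y_i-y_{i+h})^2$, where $c_h^{-1}=\sum_{j=0}^{h-1}4^{-j}$. The diagonal entries then lie in $[\frac34,2]$ for $i<0$ and $i=M$, and in $[1/h,2/h]$ otherwise. On level 0 they are at most 7. Hence (A3) holds with $\omega=\frac17$.

Now take $y_i=2^i$ for $i\le0$ and $y_i=1-i/M$ for $i\ge0$. Then $\|\mathbf y\|_{S_A}^2=1/M$, and $(H\mathbf y)_i=0$ for $-M<i<0$. The band condition gives $(P_{FF}^{-1}H\mathbf y)_{-r}=0$, and hence $\|E\mathbf y\|_H^2\ge4^{-r}$. Since $W=I$, the result follows from (9). □

In this example $H$ could of course be factorized exactly. The point is that no bounded number of Jacobi or Chebyshev steps, even with a banded correction, can replace the cycle in Theorem 5.

### 3.7. Recursive use

We finally apply (4) on all levels, with the polynomial stabilization of AMLI methods [13]. Let $B_L=A_L$. For $l<L$, define $B_l$ by (4), with the pivot block of Theorem 5 for the hierarchy that starts on level $l$. The action of $S^{-1}$ is given by $\nu$ Chebyshev steps for $A_{l+1}$, preconditioned by $B_{l+1}$, based on the spectral bounds of Lemma 1 and scaled so that $S\ge A_{l+1}$.

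*Corollary 9*

Assume (A1)–(A3), and let the integer $\nu$ satisfy

$$\frac1{\sqrt{1-\hat\gamma^2}}<\nu<\frac1\rho\tag{24}$$

Choose $\varepsilon$ such that $\Theta=(1-\varepsilon)^{-2}(1-\hat\gamma^2)^{-1}<\nu^2$. Then

$$\kappa(B_0^{-1}A)\le\frac{\Theta}{1-\Theta/\nu^2}$$

Both the set-up and one application of $B_0^{-1}$ cost $O(n)$ operations, with constants that also depend on $\nu$ and $\varepsilon$.

*Proof*

Let $\kappa_l$ be the ratio of the spectral bounds on level $l$, with $\kappa_L=1$. The Chebyshev steps give $A_{l+1}\le S\le kA_{l+1}$, where

$$k=\coth^2\big(\nu\operatorname{artanh}\kappa_{l+1}^{-1/2}\big)\le1+\kappa_{l+1}/\nu^2$$

By Lemma 1, $\kappa_l\le\Theta(1+\kappa_{l+1}/\nu^2)$, and the bound follows by induction. Level $l$ is visited $\nu^l$ times, at a cost $O(n_l)$ per visit, and $\nu\rho<1$. The set-up costs $\sum_lO(n_l)=O(n)$. □

Condition (24) is the classical one for AMLI methods in the hierarchical basis.

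As an example, consider plane linear elasticity on a connected Lipschitz polygon, clamped along some edges of an initial triangulation. Use linear elements, uniform refinement and linear interpolation. Let the material be isotropic and constant on each initial triangle, with an arbitrary Young modulus and a non-negative Poisson ratio bounded away from $\frac12$. The assumptions are checked as follows.

- (A1) holds with $\rho=\frac14$, two unknowns being neighbours when they belong to a common triangle.
- The bound $\hat\gamma^2\le\frac34$ is known for this discretization [14, 15].
- A rigid motion that vanishes at the three vertices of a triangle is zero. The contribution of each coarse triangle to $(A_l)_{FF}$ is therefore at least $\alpha$ times its diagonal, with $\alpha$ independent of the size of the triangle and of its Young modulus. Summation completes (A2).
- The support of the basis function at a coarse vertex is replaced, on refinement, by a half-size copy with the same coefficients. In two dimensions this leaves the energy unchanged, so (A3) holds with $\omega=1$.

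Corollary 9 thus applies with $\nu=3$. For this problem MBF in the nodal basis is of optimal order, uniformly in the jumps of the Young modulus.

## 4. CONCLUSIONS

The two conditions of Reference [1] give the schemes that use an interpolation a bounded condition number with a bounded amount of fine grid relaxation. For MBF a third quantity appears: the total accuracy $\Lambda$ demanded of the pivot block. When the two conditions hold throughout a sparse, geometrically shrinking hierarchy, $O(n+\Lambda)$ operations per application are enough to satisfy (2) and to come close to the condition number obtained with exact inversion of $A_{FF}$. If diagonal entries also decrease by at most a bounded factor per level, the cost is linear, and MBF is of optimal order under the same condition as the hierarchical basis methods.

These results concern the scope of MBF. We have not optimized the constants, and when a good interpolation is at hand it will normally be cheaper to apply it directly. Two questions remain open: whether the set-up in Theorem 6 can be done in $O(n+\Lambda)$ operations, and whether the theorem holds without any assumption on the coarser levels.
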